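# The Worst-Case Rate of Koopman Operator Learning with Bounded Weights: A Sharp Transition from $1/T^2$ to $1/T$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Ding, Chen and Yeung proved that alternating gradient descent on the Koopman loss of a one-layer network with bounded parameters reduces the smallest squared gradient norm at rate $O(1/T)$ for a constant learning rate and $O(1/\log T)$ for a diminishing one. We determine the worst case over bounded data trajectories for the three activations they name, for both the alternating and the synchronous distributed update. Let $S$ be the sum of the learning rates, which are eventually at most the inverse smoothness constant, and let $p$ be the number of network weights. Suppose that the number $m\ge3$ of basis functions is fixed, the norm bound is at least $2\sqrt m$, and a node with $m_i$ basis functions observes at least $2m_i+4$ states. Then the worst-case rate is $\min\{1/S,(\log S)^{2p}/S^2\}$ up to a factor $S^{o(1)}$, uniformly in the state dimension. Thus both exponents double in fixed dimension, and both are optimal once $p$ reaches $\log S/(2\log\log S)$.

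## I. Introduction

The Koopman operator represents a nonlinear system by a linear map on observables. Extended dynamic mode decomposition fits this map on a prescribed dictionary [2], and its neural variants train the dictionary together with the map [3], [4]. Liu, Ding, Chen and Yeung [1] analyzed such training for one-layer dictionaries with bounded parameters. They obtained the rates $O(1/T)$ and $O(1/\log T)$ for the smallest squared gradient norm after $T$ iterations, with constants that are uniform over bounded data. They also gave a distributed algorithm in which each node lifts only its own states. We ask how far these rates can be improved.

Earlier work points in two directions. For general objectives with Lipschitz gradient, the exponent in $1/T$ is optimal for gradient descent [5] and for all first-order methods [6], even in a small fixed dimension [7], [8]. The hard objectives there are designed freely and are not given as Koopman losses. On the other hand, bounded gradient iterates of a fixed analytic or definable objective have finite length, which gives $o(1/T^2)$ [9], [10]. That statement applies to each Koopman loss, but it gives no uniform control over data sets of arbitrary length. The examples of exponentially slow descent in [11], [12] do not decide the question, because they concern the time to approach a minimum and pass through regions where the gradient is already small.

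We show that the answer is governed by the number $p$ of network weights. With $S$ the sum of the learning rates, the worst-case rate is

$$S^{o(1)}\min\left\{\frac1S,\ \frac{(\log S)^{2p}}{S^2}\right\}.$$

This holds for the logistic, $\tanh$ and $\arctan$ activations, bounded data and iterates, eventually small learning rates, and a fixed number $m\ge3$ of basis functions. The lower bound also needs a norm bound of at least $2\sqrt m$ and at least $2m_i+4$ states at a node with $m_i$ basis functions.

The upper bound combines Yomdin's polynomial approximation approach to near-critical values [13] with the curve-counting argument of D'Acunto and Kurdyka [14]. Our main contribution is the matching lower bound, in which the activation and the loss are fixed and only the data and the initial point can be chosen. The loss is a sum of squares that vanishes at the collapsed dictionary $\mathcal W=0$, so it cannot be prescribed at will. We first use the data to trap the iterates near a manifold on which the loss is constant and whose dimension is $p-O(m^2)$. We then alter the transition statistics, without changing the distribution of states, to create a valley of length roughly $(\log S)^p$.

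The valley is a modification of Nesterov's Chebyshev–Rosenbrock valley [15], with circles inserted to control its conditioning. Extracting monomials from a smooth activation is a classical device [16]. Prescribed patterns in loss surfaces were studied in [17] for sufficiently wide and deep networks, whereas here the width is fixed and the valley must use almost every weight.

Section II sets up the problem. Section III proves the upper bound, and Section IV constructs the slow instances. Section V derives the rates, and Section VI concludes.

## II. Koopman Operator Learning Problem

The data are a trajectory $x_{j+1}=f(x_j)$, $j=1,\dots,N$, of a continuously differentiable map $f:\mathbb R^d\to\mathbb R^d$. There are $q\ge1$ nodes. Node $i$ observes $d_i$ states and has $m_i\ge1$ basis functions, so

$$\mathcal W=\operatorname{diag}(\mathcal W_1,\dots,\mathcal W_q),\qquad \mathcal W_i\in\mathbb R^{m_i\times d_i}.$$

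Put $m=\sum m_i$, $d=\sum d_i$ and $p=\sum m_id_i$. The centralized problem is the case $q=1$. The parameter is $z=(\mathcal W,\mathcal K)\in\mathbb R^n$, where $\mathcal K\in\mathbb R^{m\times m}$ and $n=p+m^2$. We write $|\cdot|$ for Euclidean and Frobenius norms. The loss is

$$\mathcal F(z)=\frac1N\sum_{j=1}^N\ell(z;x_j,x_{j+1}),\qquad \ell(z;x,x')=\tfrac12|\psi(\mathcal Wx')-\mathcal K\psi(\mathcal Wx)|^2 .$$

The iteration is

$$\mathcal K^{t+1}=\mathcal K^t-\eta_t\nabla_{\mathcal K}\mathcal F(\mathcal W^t,\mathcal K^t),\qquad \mathcal W^{t+1}=\mathcal W^t-\eta_t\nabla_{\mathcal W}\mathcal F(\mathcal W^t,\widetilde{\mathcal K}^t).\tag{1}$$

The alternating update has $\widetilde{\mathcal K}^t=\mathcal K^{t+1}$ [1, Algorithm 1]. The synchronous distributed update has $\widetilde{\mathcal K}^t=\mathcal K^t$ [1, Lemma 3]. All our results hold for either choice.

**Assumption 1.** The activation $\psi$ is the logistic function, $\tanh$ or $\arctan$, applied entrywise.

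In each case $\sigma=\psi-\psi(0)$ is odd and bounded, has $\sigma'>0$ and bounded derivatives of every order, and is holomorphic in the strip $|\operatorname{Im}s|<1$. Its Taylor coefficients at zero satisfy $|\sigma_J|\ge4^{-J}$ for odd $J$.

**Assumption 2.** The data satisfy $|x_j|\le U$, and the iterates $z_0,\dots,z_T$ lie in $\Omega=\{|\mathcal W|\le U,\ |\mathcal K|\le U\}$.

Fix $L\ge1$ that bounds $\ell$, $|\nabla_z\ell|$ and the operator norm of $\nabla_z^2\ell$ whenever $|\mathcal W|,|\mathcal K|\le U+1$ and $|x|,|x'|\le U$. Since $\ell$ is a smooth function of $(\mathcal Wx,\mathcal Wx',\mathcal K)$, we can take $L$ to depend only on $\psi,m,U$.

**Assumption 3.** The learning rates satisfy $0<\eta_t\le1$ for all $t$, and $\eta_t\le1/L$ for $t\ge t_0$.

This includes constant rates $\eta\le1/L$ and the schedule $\eta_t=1/(t+1)$. Define

$$S=\sum_{t<T}\eta_t,\qquad \mathcal R=\sup\ \min_{0\le t\le T}|\nabla\mathcal F(z_t)|^2,$$

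where the supremum is over all $N$, data trajectories and initial points satisfying Assumption 2. The positive constants $c,C$, and the meaning of "$S$ large", depend only on $\psi,m,U,L,t_0$.

Write (1) as $z_{t+1}=z_t-\eta_tG_t$. Then

$$|G_t-\nabla\mathcal F(z_t)|\le L\eta_t|\nabla_{\mathcal K}\mathcal F(z_t)|.\tag{2}$$

So $|G_t|^2$, the quantity bounded in [1], agrees with $|\nabla\mathcal F(z_t)|^2$ up to constant factors.

Each iteration consists of one or two *legs*. A leg is a segment from $z$ to $z-\eta_tv$, where $v$ is the full gradient or a block gradient at $z$. If $t\ge t_0$ and $z_t\in\Omega$, each block moves by at most $1$, and the descent lemma gives

$$\mathcal F(z-sv)\le\mathcal F(z)-\tfrac s2|v|^2,\qquad 0\le s\le\eta_t.\tag{3}$$

We also use Bernstein's estimate [18, Theorem 8.1]. If a function is holomorphic and bounded by $A$ inside the ellipse with foci $\pm1$ and semiaxis sum $\varrho>1$, then its $l$-th Chebyshev coefficient is at most $2A\varrho^{-l}$ in modulus. The Chebyshev polynomials are denoted by $\mathsf T_l$.

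## III. Uniform Upper Bound

We first bound the measure of the near-critical values of a polynomial. The argument follows [14], and we include it because the dependence on the dimension matters.

**Lemma 1.** Let $P$ be a polynomial of degree at most $D\ge1$ on $\mathbb R^n$, and let $Z=\{|z|\le\rho,\ |\nabla P|\le\varepsilon\}$. Then $P(Z)$ has Lebesgue measure at most $12n\rho(2D)^n\varepsilon$.

*Proof.* Put $Q_0=|\nabla P|^2/\varepsilon^2+|z|^2/\rho^2$. By Sard's theorem, the map $(z,\xi)\mapsto\nabla Q_0(z)-\xi\nabla P(z)$ from $\mathbb R^{n+1}$ to $\mathbb R^n$ has a regular value $a$ with $|a|\le1/\rho$. Its fiber $\mathcal C$ is a smooth curve. The function $Q=Q_0-a\cdot z$ is coercive and is at most $3$ on $Z$. Moreover, $Q\le3$ implies $|z|<3\rho$ and $|\nabla P|<2\varepsilon$. Let $\mathcal C'$ be the part of $\mathcal C$ where these two inequalities hold.

If $v\in P(Z)$ is a regular value of $P$, a minimizer of $Q$ on $P^{-1}(v)$, together with its Lagrange multiplier, lies in $\mathcal C'$. Hence

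$$\operatorname{meas}P(Z)\le\int_{\mathcal C'}|dP|\le2\varepsilon\sum_{j=1}^n\int_{-3\rho}^{3\rho}\#(\mathcal C'\cap\{z_j=s\})\,ds.$$

For almost every $s$, the points counted are nonsingular solutions of one linear equation and $n$ equations of degree at most $2D$. Bézout's theorem bounds their number by $(2D)^n$. ∎

**Theorem 1.** Under Assumptions 1–3 and for $S$ large,

$$\mathcal R\le\min\left\{\frac CS,\ \frac{(C\log S)^{2(p+m^2)}}{S^2}\right\}.$$

*Proof.* Consider only $t_0\le t<T$. These learning rates sum to at least $S/2$. Let $\varepsilon=\min|G_t|$. By (2), $|\nabla\mathcal F(z_t)|\le2|G_t|$, so it suffices to bound $\varepsilon$. Summing (3) gives $\varepsilon^2\le4L/S$, as in [1].

For the second bound we may assume $\varepsilon\ge1/S$. Truncated Chebyshev series converge geometrically to $\psi$ in $C^1[-U^2,U^2]$. Substituting one for $\psi$ in $\mathcal F$ gives a polynomial $P$ of degree at most $C\log S$ with $|\nabla P-\nabla\mathcal F|\le1/(4S)$ on $\Omega$. The constant does not depend on $d$ or $N$. By (2) and (3),

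$$P(z_t)-P(z_{t+1})\ge\tfrac14\eta_t|G_t|^2,\qquad |\nabla P|\le4|G_t|\ \text{ on }[z_t,z_{t+1}].$$

The intervals $(P(z_{t+1}),P(z_t))$ are therefore disjoint, and each consists of values that $P$ takes on the corresponding segment. Lemma 1 gives, for every $s>0$,

$$\frac{s^2}4\sum_{t:\ s\le|G_t|<2s}\eta_t\le(C\log S)^ns.$$

Divide by $s^2/4$ and sum over $s=2^j\varepsilon$, $j\ge0$. This yields $S\le(C\log S)^n/\varepsilon$. ∎

## IV. Data Trajectories with Slow Training

**Assumption 4.** We have $m\ge3$, $U\ge2\sqrt m$, and $d_i\ge2m_i+4$ for every node.

Throughout this section Assumptions 1, 3 and 4 hold and $S$ is large. Set

$$\tau=\log S,\quad k=\lfloor\log\tau\rfloor,\quad D=\lfloor\tau/k^3\rfloor,\quad J=4kD+1,\quad E=S^{1/k}.$$

Then $\tau^J\le E^6$. We assume for now that $p\le\tau$, so that $d\le p\le D^2$. For a measure $\mu$ on pairs of states, write $\mathcal F_\mu=\int\ell\,d\mu$.

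Split $\mathcal W_i=[B_i\ V_i\ Y_i]$ with $B_i,V_i\in\mathbb R^{m_i\times m_i}$. Let $B,V,Y$ be the corresponding block-diagonal matrices, and put

$$\Gamma=VV^\top+YY^\top.$$

The $m$ state coordinates on which $B$ acts are called *anchors*. We will hold $B$, $\mathcal K$ and $\Gamma$ nearly fixed. The matrix $Y$ will travel along the valley, and $V$ will compensate for its motion in $\Gamma$.

Let $\mathcal K^*$ be the reflection in the hyperplane orthogonal to $(1,\dots,1,1-m)$. It fixes $\mathbf 1=(1,\dots,1)$. Since $m\ge3$, all its entries have modulus strictly between $0$ and $1$. Put $\rho(z)=|(B-I,\mathcal K-\mathcal K^*)|$.

**Lemma 2.** There is a probability measure $\mu_0$ on pairs, with equal marginals supported in $\{|x|<U\}$, such that $\mathcal F_0=\mathcal F_{\mu_0}$ depends only on $(B,\mathcal K)$, vanishes at $(I,\mathcal K^*)$, and satisfies $\mathcal F_0\ge c\rho^2$ for $\rho\le c$.

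*Proof.* Let $\xi$ be uniform in the ball of radius $1/4$ in $\mathbb R^m$. Let $x$ and $x'$ have anchors $\sigma^{-1}(\xi)$ and $\sigma^{-1}(\mathcal K^*\xi)$, and all other coordinates zero. Both have norm less than $2$. Their laws agree because $\mathcal K^*$ is orthogonal. The residual vanishes at $(I,\mathcal K^*)$ because $\mathcal K^*\mathbf 1=\mathbf 1$.

It remains to show that the Hessian there is definite. Along a null direction $(A,A')$ the linearized residual vanishes, that is,

$$v(\mathcal K^*\xi)-\mathcal K^*v(\xi)=A'(\xi+\psi(0)\mathbf 1),\qquad v_a(\xi)=\sigma'(\sigma^{-1}(\xi_a))\sum_bA_{ab}\sigma^{-1}(\xi_b).\tag{4}$$

By analyticity, (4) holds on the convex set where both $\xi$ and $\mathcal K^*\xi$ lie in the open cube $\sigma(\mathbb R)^m$.

Take $\xi=s\mathcal K^*e_b$ and let $s\uparrow\sup\sigma$. Then $\xi$ stays in a compact part of the cube, so (4) shows that $v(se_b)$ stays bounded. For $a\ne b$ we have $v_a(se_b)=\sigma'(0)A_{ab}\sigma^{-1}(s)$, and hence $A_{ab}=0$.

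Now $v_a(\xi)=A_{aa}(\xi_a+2\sigma_3\sigma_1^{-3}\xi_a^3+\cdots)$. The coefficient of $\xi_1^2\xi_2$ in component $a$ of (4) gives $A_{aa}(\mathcal K^*_{a1})^2\mathcal K^*_{a2}=0$. Thus $A=0$, and then $A'=0$. ∎

Let $\pi_0$ be the law of $sv$, where $v$ is uniform on the unit sphere of $\mathbb R^d$ and $s$ is the cosine of an independent uniform angle. The next lemma keeps the rows of $[V\ Y]$ away from zero.

**Lemma 3.** There are a constant $\gamma_0\in(0,1)$ and a probability measure $\pi\ge\tau^{-3}\pi_0$, supported in $\{|x|<U\}$, such that $\mathcal F_1=\mathcal F_{\pi\otimes\pi}$ depends only on $(B,\mathcal K,\Gamma)$ and

$$\mathcal F_1(I,\mathcal K^*,\Gamma)=\sum_ag(\Gamma_{aa}),\qquad g(\gamma_0\pm\gamma_0/2)\ge g(\gamma_0)+\tau^{-3},$$

for a continuous function $g$.

*Proof.* Let $\varphi=\sigma^2$. Then $\varphi''$ has a simple zero $s_0\in(0,3/2)$ with $\varphi^{(4)}(s_0)>0$:

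- For $\tanh$, take $\tanh^2s_0=1/3$, where $\varphi^{(4)}=64/9$. The logistic case follows from $\sigma(s)=\frac12\tanh(s/2)$.
- For $\arctan$, take $2s_0\arctan s_0=1$, where $\varphi^{(4)}=8(1+6s_0^2)/(1+s_0^2)^4$.

Put $d'=d-m$. For small $\gamma_0$ there is $s_1\in(0,3/2)$ near $s_0$ with

$$\varphi''(s_1)=-\frac{\gamma_0\,\varphi^{(4)}(s_1)}{2(d'+2)},\qquad \varphi^{(4)}(s_1)\ge\tfrac12\varphi^{(4)}(s_0).$$

Let $v$ be uniform on the unit sphere of $\mathbb R^{d'}$. Its moments are $\mathbb Ev_1^2=1/d'$, $\mathbb Ev_1^4=3/(d'(d'+2))$ and $\mathbb Ev_1^6\le15/d'^3$. For $0\le\gamma\le2\gamma_0$, Taylor's formula gives

$$g_1(\gamma):=\mathbb E\varphi(s_1+\sqrt\gamma\,v_1)=\text{const}+\frac{\varphi^{(4)}(s_1)}{8d'(d'+2)}(\gamma-\gamma_0)^2+O(\gamma_0^3/d'^3).$$

Fix $\gamma_0$ small, depending only on $\psi$. Then $g_1(\gamma_0\pm\gamma_0/2)\ge g_1(\gamma_0)+c\tau^{-2}$.

Let $\pi_1$ be the law of $\pm(s_1\mathbf 1,v)$, with a uniform sign and the anchors listed first. Its points have squared norm $ms_1^2+1<4m$. Put $\pi=(1-\tau^{-3})\pi_1+\tau^{-3}\pi_0$. This measure is invariant under orthogonal maps of the non-anchor coordinates, so $\mathcal F_1$ depends on $[V\ Y]$ only through its Gram matrix $\Gamma$.

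At $\mathcal K=\mathcal K^*$ the residual is $\sigma(\mathcal Wx')-\mathcal K^*\sigma(\mathcal Wx)$. Its two terms are independent and centered, so $\mathcal F_1=\mathbb E_\pi|\sigma(\mathcal Wx)|^2$. For $B=I$ this equals $\sum_ag(\Gamma_{aa})$ with $g=g_1+O(\tau^{-3})$. ∎

We now build the valley. The matrix $Y$ has $n_0=p-2\sum m_i^2$ free entries, at least four in each row. Reserve two entries of the last row as a final block. Divide the remaining free entries of each row into as few blocks as possible, with sizes between $2$ and $k+1$. List the blocks row by row as $j=1,\dots,H$, with sizes $k_j+1$ and $k_H=1$. Then $H\le m+1+\lfloor p/k\rfloor$, and

$$\Lambda:=D^{k_1+\dots+k_{H-1}}=D^{n_0-H-1}\quad\text{satisfies}\quad D^{p-3m^2-\lfloor p/k\rfloor}\le\Lambda\le D^p.\tag{5}$$

For $u\in\mathbb R^{n_0}$, name the coordinates of block $j$ as $s_j,c_{j,0},\dots,c_{j,k_j-1}$. Put

$$\zeta_j=c_{j,0}+\mathrm is_j,\qquad Z_j=\mathsf T_D(c_{j,k_j-1})+\mathrm is_j\prod_{l=0}^{k_j-1}\frac{\mathsf T_D'(c_{j,l})}D.$$

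Let $Q(u)\in\mathbb R^{n_0-1}$ collect the polynomials

$$|\zeta_j|^2-1,\qquad c_{j,l}-\mathsf T_D(c_{j,l-1})\quad(1\le l<k_j),\qquad \operatorname{Im}(\zeta_{j+1}\overline{Z_j})\quad(j<H).\tag{6}$$

Each has degree at most $kD$, and the absolute values of its coefficients sum to at most $3^{kD+1}$.

**Lemma 4.** There are $r=D^{-Ck}$ and a smooth map $u(\theta,y)$, defined for $0<\theta<\pi$ and $\|y\|_\infty<2r$, that is a diffeomorphism onto an open set, with inverse $(\arg\zeta_1,Q)$. It satisfies $\|u\|_\infty\le2$ and $\|\partial_\theta u\|_\infty\le4\Lambda$. A continuous argument $\theta_H$ of $\zeta_H$ satisfies $|\theta_H-\Lambda\theta|\le\Lambda/100$.

*Proof.* Given an argument $\phi$ of $\zeta_j$, the first two families of equations in $Q=y$ determine block $j$ recursively. At $y=0$ they give

$$s_j=\sin\phi,\qquad c_{j,l}=\cos(D^l\phi),\qquad Z_j=e^{\mathrm iD^{k_j}\phi},$$

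because $\mathsf T_D'(\cos\phi)/D=\sin(D\phi)/\sin\phi$.

On $[-1-D^{-2},1+D^{-2}]$ we have $|\mathsf T_D|\le3$, so Markov's inequality bounds its first three derivatives by $3D^6$. Take the constant in $r$ large. Induction on $l$ shows that all $c_{j,l}$ stay in this interval. It also shows that the coordinates, $Z_j$, and their $\phi$-derivatives differ from their values at $y=0$ by at most $D^{C_0k}r$, where $C_0$ is absolute.

Let $y'$ be the component of $y$ belonging to $\operatorname{Im}(\zeta_{j+1}\overline{Z_j})$. That equation is solved by giving $\zeta_{j+1}$ the argument $D^{k_j}\phi+e_j(\phi,y)$, where

$$e_j=\operatorname{Arg}\big(Z_je^{-\mathrm iD^{k_j}\phi}\big)+\arcsin\frac{y'}{|\zeta_{j+1}||Z_j|}.$$

Here $|\zeta_{j+1}|$ is already determined by $y$. The preceding estimates give $|e_j|,|\partial_\phi e_j|\le1/(100D^2)\le1/(100H)$.

Define $u$ by $\theta_1=\theta$ and $\theta_{j+1}=D^{k_j}\theta_j+e_j(\theta_j,y)$. Summing the errors gives the bound on $\theta_H$. Multiplying the derivatives gives $|\partial_\theta\theta_j|\le2D^{k_1+\dots+k_{j-1}}$. The coordinates of block $j$ have $\phi$-derivatives at most $2D^{k_j-1}$, and $k_H=1$, so $\|\partial_\theta u\|_\infty\le4\Lambda$. Finally, $u$ maps between spaces of equal dimension and has the stated smooth left inverse. It is therefore a diffeomorphism onto an open set. ∎

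We attach these coordinates to the weights. Put $\lambda=\gamma_0/(12\sqrt p)$, and let $u(z)$ consist of the free entries of $Y$, with row $a$ divided by $\lambda B_{aa}$. For $a\ne b$ put $y_{ab}=\Gamma_{ab}/(B_{aa}B_{bb})$. Every square in

$$|Q(u(z))|^2+\sum_{a\ne b}y_{ab}^2\tag{7}$$

involves at most two rows of $\mathcal W$. Assign each square to an ordered pair $(a,b)$ containing its rows, and let $P_{ab}(z)$ be the sum of the squares assigned to $(a,b)$. Put

$$\chi_{ab}=\frac{\mathcal K_{ab}}{\mathcal K^*_{ab}}(B_{aa}B_{bb})^J.$$

The next two lemmas insert these functions into the Koopman loss.

**Lemma 5.** For each multi-index $\alpha$ of degree $J$ there is an odd function $h_\alpha$ with $|h_\alpha|\le E^C$ such that

$$\int h_\alpha(x)\psi(w\cdot x)\,d\pi_0(x)=w^\alpha+e_\alpha(w),$$

where $|e_\alpha|,|\nabla e_\alpha|\le e^{-c\tau^2}$ for $|w|\le U$.

*Proof.* Let $b_l$ be the coefficient of $s^J$ in $\mathsf T_l(s)$. Markov's inequality gives $|b_l|\le l^{2J}$. The polynomial $\kappa=2\sum_{1\le l\le\tau^2}b_l\mathsf T_l$ is odd and is bounded by $\tau^{CJ}$ on $[-1,1]$.

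For complex $\xi$ within distance $1/4$ of $[-U,U]$, the function $s\mapsto\psi(s\xi)$ has Chebyshev coefficients $|A_l(\xi)|\le Ce^{-cl}$. Its $J$-th Taylor coefficient is $\sigma_J\xi^J=\sum_lb_lA_l(\xi)$. If $s$ is the cosine of a uniform angle, orthogonality gives

$$\big|\mathbb E[\kappa(s)\psi(s\xi)]-\sigma_J\xi^J\big|\le C\sum_{l>\tau^2}l^{2J}e^{-cl}\le e^{-c\tau^2}.$$

Cauchy's estimate gives a bound of the same form for the $\xi$-derivative on $[-U,U]$.

Let $X,X'$ be independent standard Gaussian vectors in $\mathbb R^d$, and let $\mathrm{He}_\alpha(x)=\mathbb E(x+\mathrm iX')^\alpha$ be the Hermite polynomial. Gaussian integration by parts gives $\mathbb E[(w\cdot X)^J\mathrm{He}_\alpha(X)]=J!\,w^\alpha$. On the unit sphere define

$$g_\alpha(v)=\frac1{J!}\mathbb E\big[|X|^J\mathrm{He}_\alpha(|X|v)\big].$$

This function is odd and satisfies $\mathbb E_v[g_\alpha(v)(w\cdot v)^J]=w^\alpha$ for uniform $v$. Also $|g_\alpha|\le\mathbb E(|X|+|X'|)^{2J}\le(4d+8J)^J$.

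Set $h_\alpha(sv)=\kappa(s)g_\alpha(v)/\sigma_J$. This is well defined because both factors are odd. It is bounded by $\tau^{CJ}\le E^C=e^{o(\tau^2)}$, and the claim follows. ∎

**Lemma 6.** There is a constant $C_1\ge2$ with the following property. Put $\delta=E^{-C_1}$, $\omega=\delta^2$ and

$$\mathcal G=(1-\omega)\mathcal F_0+\omega\mathcal F_1+\omega\delta\sum_{a,b}\chi_{ab}P_{ab}.$$

For every $0<\Delta\le\omega\delta$ there is a trajectory of a polynomial map, with $N\le S^{10}$ and $|x_j|\le U$, whose loss satisfies

$$\mathcal F=\mathcal G+\Delta\,\chi_{11}c_{1,0}+e,\qquad |e|,|\nabla e|\le S^{-2},\tag{8}$$

on $\{z\in\Omega:\rho(z)\le\sqrt\omega\}$. Here $c_{1,0}$ is the corresponding coordinate of $u(z)$.

*Proof.* Let $w_a\in\mathbb R^d$ be row $a$ of $\mathcal W$. Let $\widetilde P_{ab}=P_{ab}$, except that $\widetilde P_{11}=P_{11}+\Delta(\omega\delta)^{-1}c_{1,0}$. Each $\widetilde P_{ab}$ is a polynomial of degree at most $2kD$ in the non-anchor parts of $w_a/B_{aa}$ and $w_b/B_{bb}$. Hence

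$$(B_{aa}B_{bb})^J\widetilde P_{ab}=\Phi_{ab}(w_a,w_b),\qquad \Phi_{ab}(w,w')=\sum_{|\alpha|=|\beta|=J}\Phi_{ab}^{\alpha\beta}w^\alpha w'^\beta.$$

Every monomial of $\Phi_{ab}$ contains the $a$-th anchor of $w$ and the $b$-th anchor of $w'$ to a power at least $J/2$. The bounds after (6) give $\sum_{\alpha,\beta}|\Phi_{ab}^{\alpha\beta}|\le\tau^{CJ}\le E^C$, independently of $\delta$ and $\Delta$.

Define the signed measure

$$d\nu(x,x')=-\delta\sum_{a,b}\frac1{\mathcal K^*_{ab}}\sum_{\alpha,\beta}\Phi_{ab}^{\alpha\beta}h_\alpha(x')h_\beta(x)\,d\pi_0(x)\,d\pi_0(x').$$

Both its marginals vanish, since the $h_\alpha$ are odd. Choose $C_1$ so that its density with respect to $\pi_0\otimes\pi_0$ is at most $\tau^{-6}$ in modulus. Then

$$\mu=(1-\omega)\mu_0+\omega(\pi\otimes\pi+\nu)$$

is a probability measure with equal marginals.

Only the cross term of $\ell$ contributes to $\mathcal F_\nu$. By Lemma 5,

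$$\mathcal F_\nu=\delta\sum_{a,b}\sum_{a',b'}\frac{\mathcal K_{a'b'}}{\mathcal K^*_{ab}}\Phi_{ab}(w_{a'},w_{b'})$$

up to an error $e^{-c\tau^2}$ in value and gradient. If $(a',b')\ne(a,b)$, every monomial contains an off-diagonal entry of $B$ to a power at least $J/2$. For $\rho\le\sqrt\omega$, these terms and their gradients are at most $E^C\omega^{(J-2)/4}\le S^{-3}$. The remaining terms sum to $\delta\sum\chi_{ab}\widetilde P_{ab}$. Thus $\mathcal F_\mu$ satisfies (8) with error $O(S^{-3})$.

To obtain one trajectory, take a stationary Markov chain whose consecutive pairs have law $\mu$. Concatenate $M=\lfloor S^5\rfloor$ independent paths of $M$ points each. The junctions change the loss and its gradient by $O(1/M)$. Apply Hoeffding's inequality to the $M$ independent path averages. At a fixed $z$, the loss or a given partial derivative deviates from its mean by more than $S^{-9/4}$ with probability at most $2e^{-c\sqrt S}$.

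An $S^{-3}$-net of $\Omega$ has $e^{O(\tau^2)}$ points, and $\ell$ and $\nabla\ell$ are $L$-Lipschitz. So some realization approximates $\mathcal F_\mu$ and its gradient within $S^{-2}/2$ on $\Omega$. An arbitrarily small perturbation makes its points distinct. Interpolation then gives a polynomial $f$ with $f(x_j)=x_{j+1}$. ∎

We can now show that the iterates follow the valley for the whole horizon. Put $C_2=4C_1+1$.

**Theorem 2.** Let Assumptions 1, 3 and 4 hold, let $S$ be large, and suppose that $D^{2p}\le SE^{-C_2}$. There are a data trajectory with $N\le S^{10}$ and an open ball of initial points such that every run of (1) from this ball satisfies Assumption 2 and

$$|\nabla\mathcal F(z_t)|\ge\frac{c\Lambda}{pS},\qquad 0\le t\le T.$$

*Proof.* The hypothesis implies $p\le\tau$. Apply Lemma 6 with

$$\Delta=\frac{c_1\Lambda^2}{pS},$$

where $c_1\le1$ is a small constant chosen below. For large $S$ we have $S^{-2}\le\Delta\le\omega^2/E$.

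**(1) The tube.** Let $\mathcal T$ be the compact set of parameters with $u(z)=u(\theta,y)$ and

$$\theta\in[\tfrac\pi4,\tfrac{3\pi}4],\quad \|y\|_\infty\le r,\quad |y_{ab}|\le r,\quad |\Gamma_{aa}-\gamma_0|\le\tfrac{\gamma_0}2,\quad \rho\le\sqrt\omega .$$

By Lemma 4, a boundary point of $\mathcal T$ lies either on an *end*, where $\theta\in\{\pi/4,3\pi/4\}$, or on a *wall*, where one of the other inequalities is an equality.

On $\mathcal T$ we have $|\mathcal W|^2,|\mathcal K|^2\le3m$, so $\mathcal T\subset\Omega$. We also have $1/2\le\chi_{ab}\le2$, since $J\sqrt\omega\to0$. Hence (8) gives

$$|\mathcal F-\mathcal G|\le5\Delta\quad\text{on }\mathcal T.\tag{9}$$

Moreover $|Y|^2\le16\lambda^2p\le\gamma_0/9$, so $\Gamma-YY^\top\succeq(\gamma_0/4)I$.

Write $V=(\Gamma-YY^\top)^{1/2}O$, with $O$ orthogonal and block diagonal. We can *slide* any point of $\mathcal T$ by varying $\theta$ while keeping $y,B,\mathcal K,\Gamma,O$ fixed. Sliding leaves $\mathcal G$ unchanged. Its speed is at most $C\Lambda$, because $|\partial_\theta Y|\le8\lambda\sqrt p\,\Lambda$ and the square root is Lipschitz on matrices $\succeq(\gamma_0/4)I$. Since $c_{1,0}=|\zeta_1|\cos\theta$, equation (8) gives

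$$\partial_\theta\mathcal F\le-\Delta/4+C\Lambda S^{-2}\le-\Delta/8.$$

Therefore

$$|\nabla\mathcal F|\ge c\Delta/\Lambda\quad\text{on }\mathcal T.\tag{10}$$

Along a path in $\mathcal T$ from $\theta=\pi/2$ to an end, $\theta_H$ changes by at least $\Lambda/2$. This angle is an argument of a pair of entries of $Y$ whose modulus is at least $\lambda/2$. Every such path thus has

$$\text{length}\ge\lambda\Lambda/4.\tag{11}$$

**(2) The walls.** Let $g_*=g(\gamma_*)$ be the minimum of $g$ on $[\gamma_0/2,3\gamma_0/2]$. At a point of $\mathcal T$ with $\rho=0$, $y=0$ and $\Gamma=\gamma_*I$, we have $\mathcal G=\omega mg_*$. In general $\mathcal F_1\ge\sum_ag(\Gamma_{aa})-L\rho$. Using Lemma 2 and absorbing the term $L\omega\rho$, we get

$$\mathcal G-\omega mg_*\ge c\rho^2+\omega\sum_a\big(g(\Gamma_{aa})-g_*\big)+\frac{\omega\delta}2\Big(|y|^2+\sum_{a\ne b}y_{ab}^2\Big)-C\omega^2 .$$

The first three terms are nonnegative. On a wall, one of them is at least $\min\{c\omega,\ \omega\tau^{-3},\ \omega\delta r^2/2\}$. This is at least $E\omega^2/2$, since $r^2\ge1/E$ and $\delta\le E^{-2}$. Hence $\mathcal G\ge\min_{\mathcal T}\mathcal G+\omega^2$ on the walls.

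Take a minimizer of $\mathcal G$ on $\mathcal T$ and slide it to $\theta=\pi/2$. The resulting point $z_*$ is interior, so $\nabla\mathcal G(z_*)=0$. By (8),

$$|\nabla\mathcal F(z_*)|\le C(J+\lambda^{-1})\Delta\le\sqrt\Delta.$$

By (9),

$$\mathcal F\ge\mathcal F(z_*)-10\Delta\ \text{ on }\mathcal T,\qquad \mathcal F\ge\mathcal F(z_*)+(E-10)\Delta\ \text{ on the walls}.\tag{12}$$

**(3) The run.** Let $|z_0-z_*|<\sqrt\Delta$. Consider the polygonal path consisting of $[z_*,z_0]$ followed by all legs of the run. Each leg of the first $t_0$ iterations multiplies $\sqrt\Delta+|z-z_*|$ by at most $1+L$. Up to $z_{t_0}$, the path therefore has length at most $C\sqrt\Delta$ and satisfies $\mathcal F\le\mathcal F(z_*)+C\Delta$.

Suppose that the path meets the boundary of $\mathcal T$, and stop it at the first such point. By (3), the bound on $\mathcal F$ holds along the whole stopped path. By (12), its endpoint is not on a wall, so it is on an end.

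Write the legs after $z_{t_0}$, including the last partial one, as displacements $-s_iv_i$. Then $\sum s_i\le2S$, while (3) and (12) give $\sum s_i|v_i|^2\le C\Delta$. By the Cauchy–Schwarz inequality, the stopped path has length at most

$$C\sqrt{S\Delta}=C\sqrt{c_1}\,\Lambda/\sqrt p,$$

with $C$ independent of $c_1$. For small $c_1$ this contradicts (11). All iterates therefore lie in $\mathcal T$, and (10) finishes the proof. ∎

## V. Convergence Rates

The two bounds now combine to give the worst-case rate.

**Theorem 3.** Let Assumptions 1–4 hold. For $S$ large, uniformly in $d_1,\dots,d_q$,

$$S^{-\epsilon(S)}\le\frac{\mathcal R}{\min\{S^{-1},\ (\log S)^{2p}S^{-2}\}}\le S^{\epsilon(S)},\qquad \epsilon(S)=C\,\frac{\log\log\log S}{\log\log S}.\tag{13}$$

If the $d_i$ are fixed and $S\to\infty$, then

$$(\log S)^{2(p-3m^2)-o(1)}\le S^2\mathcal R\le(\log S)^{2(p+m^2)+o(1)}.\tag{14}$$

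*Proof.* If $\tau^{2p}\ge S$, the upper bound in (13) follows from $\mathcal R\le C/S$. Otherwise $p\le\tau/(2k)$, so $C^{2p}(C\tau)^{2m^2}\le S^{C/k}$, and the second bound of Theorem 1 applies.

For the lower bound, let $p_*$ be the largest integer with $D^{2p_*}\le SE^{-C_2}$. If $p\le p_*$, then Theorem 2, (5) and $D^{2p/k}\le E$ give

$$\mathcal R\ge\frac{c\Lambda^2}{p^2S^2}\ge E^{-2}\frac{D^{2p}}{S^2}.\tag{15}$$

Since $D\ge\tau/(2k^3)$ and $p\le C\tau/k$, we have $D^{2p}\ge\tau^{2p}S^{-C(\log k)/k}$. This proves (13) in this case.

If $p>p_*$, remove states one at a time, keeping Assumption 4, until the number $p'$ of weights satisfies $p_*-m<p'\le p_*$. Apply Theorem 2 to the smaller problem and pad its data and initial weights with zeros. The extra weights have zero gradient, so the run is unchanged. Inequality (15) for $p'$ gives $\mathcal R\ge E^{-C}/S$.

For fixed $d_i$ we eventually have $p\le p_*$ and $\lfloor p/k\rfloor=0$. Then (14) follows from Theorems 1 and 2 and (5). ∎

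We specialize to the settings of [1], keeping $m$ and $U$ fixed and Assumptions 1–4 in force.

**(1) Constant learning rate.** For a fixed $\eta\le1/L$ we have $S=\eta T$. If $p=(\beta+o(1))\log T/\log\log T$ with $\beta\ge0$, then

$$\mathcal R=T^{-\max\{1,\ 2-2\beta\}+o(1)}.$$

In fixed dimension the rate is $1/T^2$ up to a power of $\log T$. By (14), some such power is necessary when $p>3m^2$. The exponent in the $O(1/T)$ bound of [1] is optimal exactly when $\beta\ge1/2$.

**(2) Diminishing learning rate.** For $\eta_t=1/(t+1)$ we have $S=\log T+O(1)$. If $p=(\beta+o(1))\log\log T/\log\log\log T$, then

$$\mathcal R=(\log T)^{-\max\{1,\ 2-2\beta\}+o(1)}.$$

So the exponent in the $O(1/\log T)$ bound also doubles in fixed dimension, and it is optimal exactly when $\beta\ge1/2$.

**(3) Distributed learning.** The two updates have the same worst-case exponent, and it depends on the partition only through $p$. Splitting $m$ basis functions and $d$ states evenly among $q$ nodes gives $p=md/q$. With a constant learning rate, the exponent falls to $1$ at

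$$d\sim\frac{q\log T}{2m\log\log T},$$

which is $q$ times the centralized threshold.

**Remark 1.** The hard data depend on the horizon, as they must in view of [9], [10]. The derivatives of the generating map are not bounded uniformly, and [1] does not require them to be. The slow initial points form a small open ball, and we make no claim about typical initializations.

**Remark 2.** The lower bound concerns the iteration (1). No such bound can hold for all algorithms on this loss, since $(\mathcal W,\mathcal K)=(0,I)$ is a global minimizer for every data set.

## VI. Conclusion

Under Assumptions 1–4 and for a fixed number of basis functions, alternating and synchronous distributed Koopman learning have worst-case rate $\min\{1/S,(\log S)^{2p}/S^2\}$ up to a factor $S^{o(1)}$. The exponents obtained in [1] can be improved when the number of weights is at most a fixed fraction, less than one, of $\log S/(2\log\log S)$, and they cannot be improved from that threshold on. In fixed dimension, our bounds determine the power of the logarithm up to $O(m^2)$. Its exact value remains open, as do the lower bound for dictionaries wider than Assumption 4 allows and the rate of the asynchronous algorithm.
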